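# Multimodularity Does Not Characterize the Value Functions of Seat Allocation Models with Two Substitutable Resources

Claude

*Autonomous unpublished manuscript*

## Abstract

An airline that sells specific and flexible products on two flights must decide which requests to accept and where to seat them. The structural theory of this problem rests on the multimodularity of its value functions. This paper asks whether multimodularity is all that these functions have in common, and gives a negative answer in two respects. First, we derive an explicit linear inequality that holds for every static and dynamic value function, at every booking level and on every scale, but does not follow from multimodularity. Consequently, for each capacity $C\ge 20$, some multimodular function with marginal seat values between 1 and 9 is at uniform distance $\Omega(C)$ from all value functions and their mixtures. Second, on every window whose diameter is at most a fixed fraction of $C$, the same function agrees with a deterministic value function, up to a shift and an additive constant. Hence no list of instance-independent, translation-invariant conditions on value differences of bounded range characterizes the value functions.

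## 1. Introduction and literature review

A flexible product allows an airline to choose the flight on which a customer travels (Gallego and Phillips, 2004). With two flights and immediate assignment, the optimal control is described by monotone switching curves. Results of this kind are proved by finding inequalities that propagate through the Bellman equation; see Koole (2006) for the method, and Morton (2006) and Zhuang and Li (2010) for its use with two resources.

Chen *et al.* (2010) showed that dynamic two-flight value functions are concave, submodular, and subconcave, that is, multimodular. Sayah and Irnich (2013, 2019) extended this to batch requests, and thus to a two-flight version of the omnibus model of Lautenbacher and Stidham (1999). They also asked whether fewer properties would suffice. We ask the opposite question: *do the value functions have further properties, or does every decreasing multimodular function occur?*

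For a single leg there is nothing further to find. Every decreasing concave function that vanishes at capacity is a value function: let one customer arrive for each seat, with that seat's marginal value as the fare.

For two legs and deterministic demand, an answer can be read from auction theory. Multimodular functions of two variables are strong substitutes valuations. These are represented by positive and negative bids (Baldwin *et al.*, 2024), whereas deterministic requests supply positive bids only. That obstruction does not survive randomness. Suppose that one request with fare 3 arrives and is equally likely to be for leg 1, for leg 2, or flexible. Its value is 2 if seats remain on exactly one leg and 3 if they remain on both. No deterministic instance with at least two seats per leg has this value function.

The closest work concerns the construction of substitutes valuations on many goods. Ostrovsky and Paes Leme (2015) and Husić *et al.* (2021) showed that certain classes generated by merging and endowment are incomplete. Balkanski and Paes Leme (2018) did the same for positive combinations of matroid rank functions, by means of a separating inequality. These results do not cover seat allocation, where there are only two goods but merging and averaging alternate arbitrarily often. We know of no earlier result that separates the closed cone generated by two-flight value functions from the cone of decreasing multimodular functions.

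Our first contribution is such a separation, by an inequality that is valid on all scales (Theorem 1) and gives a gap proportional to capacity (Theorem 2). Our second contribution is to show that conditions of bounded range cannot detect this gap (Theorem 3). We borrow the description of valuations by price tilings from Knutson and Tao (1999) and Baldwin and Klemperer (2019). Our rigidity argument resembles those for the extremal measures of Bercovici *et al.* (2010). The new ingredients are a particular tiling and a duality-gap estimate that survives both averaging and booking decisions.

Section 2 states the model, and Section 3 constructs a multimodular test function. Section 4 proves the new inequality. Section 5 derives its consequences, and Section 6 concludes.

## 2. Problem formulation

We use the omnibus model of Sayah and Irnich (2013), with booking levels $x\in\mathbb Z^2$. Let $e_1,e_2$ be the unit vectors and let $e_0=0$. A *product* is a vector $r=(r_0,r_1,r_2)$ with $r_0=0$. Here $r_i$ is the fare on leg $i$, and $r_i=-\infty$ if that leg cannot be used. The available actions are $A_r=\{i:r_i>-\infty\}$, and action 0 is rejection. One request acts on the revenue-to-go through
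$$T_rV(x)=\max_{i\in A_r}\{r_i+V(x+e_i)\}.$$
A batch of $d$ requests with partial fulfillment acts through the iterate $T_r^d$ (Sayah and Irnich, 2013, Lemma 4). For finitely many products, capacities $c=(c_1,c_2)$, and a penalty $\bar r>0$ exceeding all fares, the model reads
$$V_t=\sum_r\sum_{d\ge0}\pi_{rdt}\,T_r^dV_{t-1},\qquad V_0(x)=\bar r\sum_{i=1}^2\min\{0,c_i-x_i\}. \tag{1}$$
The $\pi_{rdt}$ form a probability distribution for each $t$. The model is *static* if each period is reserved for its own product, and *dynamic* if $d\le1$. The series converge because each $T_r^dV_{t-1}$ lies between $V_0$ and $\bar r\sum_i(c_i-x_i)$.

**Definition 1.** A function $V:\mathbb Z^2\to\mathbb R$ is *multimodular* if, for all $x$ and $\{i,j\}=\{1,2\}$,

(i) $V(x)+V(x+e_1+e_2)\le V(x+e_1)+V(x+e_2)$ (submodularity);

(ii) $V(x+2e_i)+V(x+e_j)\le V(x+e_i)+V(x+e_i+e_j)$ (subconcavity).

Each $T_r$ preserves multimodularity (Chen *et al.*, 2010; Sayah and Irnich, 2013, Lemma 1). This is also a case of the convolution theorem for $M^\natural$-concave functions (Murota, 2003, Chapter 6).

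*Remark 1.* Subconcavity cannot be dropped from the induction. Take a product specific to leg $j$ with fare $V(x+e_i)-V(x+e_i+e_j)$. If $T_rV$ is concave in $x_i$, then
$$r_j+V(x+e_j)+V(x+2e_i)\le 2T_rV(x+e_i)=V(x+e_i)+r_j+V(x+e_i+e_j),$$
which is (ii). For example, $V(x)=-(x_1+2x_2)^2$ is concave and submodular, but a leg-2 request with fare 8 gives the values $4,-1,-4$ at $0,e_1,2e_1$. Thus Remark 1 of Sayah and Irnich (2013) does not hold for arbitrary concave and submodular terminal values. The terminal values in (1) are multimodular and are not affected.

Our results apply to the following class.

**Definition 2.** Let $\mathcal V_0$ be the smallest set of functions on $\mathbb Z^2$ that contains all concave functions of a single coordinate and is closed under sums, positive multiples, and all $T_r$. Let $\mathcal V$ be its closure under pointwise limits.

These operations are continuous, so they also preserve $\mathcal V$. Hence $\mathcal V$ contains all value functions of (1), for all fares, capacities, and horizons, together with their mixtures. It also contains expected hindsight values and the value functions for demand on any finite exogenous scenario tree. All its members are multimodular.

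The lines on which $x_1$, $x_2$, or $x_1+x_2$ is an integer divide the plane into triangles. We extend each function on $\mathbb Z^2$ to $\mathbb R^2$ by linear interpolation on these triangles. Definition 1 expresses concavity across the three kinds of edges. So $V$ is multimodular exactly when its extension is concave (cf. Hajek, 1985).

For a concave $W:\mathbb R^2\to\mathbb R$, let
$$W^*(q)=\sup_x\{W(x)+q\cdot x\}.$$
Then $W(x)=\min_q\{W^*(q)-q\cdot x\}$, and the minimizers are the *bid prices* of $W$ at $x$. We also write
$$g_r(q)=\max_{i\in A_r}\{r_i-q\cdot e_i\},\qquad \ell_r(i,q)=g_r(q)-(r_i-q\cdot e_i).$$
Thus $\ell_r(i,q)\ge0$ is the loss from taking action $i$ at bid prices $q$.

A divisible request of size $\sigma>0$ acts through
$$S_{r,\sigma}W(x)=\max_\theta\Big\{\sigma\sum_{i\in A_r}\theta_ir_i+W\Big(x+\sigma\sum_{i\in A_r}\theta_ie_i\Big)\Big\},$$
where $\theta$ ranges over the probability distributions on $A_r$. This function is concave, and a change of variables gives
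$$(S_{r,\sigma}W)^*=W^*+\sigma g_r. \tag{2}$$

**Lemma 1.** *If $V$ is multimodular, then the extension of $T_rV$ is $S_{r,1}V$.*

*Proof.* For an interpolated function, the supremum defining the conjugate may be taken over $\mathbb Z^2$. Hence $(T_rV)^*=V^*+g_r$. By (2), the two finite concave functions have the same conjugate, so they coincide. □

## 3. A multimodular test function

In this section we construct a function from a tiling of the space of bid prices. We then show that no accept-and-assign rule can separate the tiles.

### 3.1. The tiling

We use the norm $|q|=\max\{|q_1|,|q_2|,|q_1-q_2|\}$ for prices and the maximum norm $\|x\|$ for states. Note that $|q\cdot x|\le2|q|\,\|x\|$. The maps
$$Q(q_1,q_2)=(q_1-q_2,\;q_1),\qquad R(x_1,x_2)=(-x_2,\;x_1+x_2)$$
satisfy $Q^3=R^3=-\mathrm{id}$ and $Qq\cdot Rx=q\cdot x$. Moreover, $Q$ permutes the forms $q_1,q_2,q_1-q_2$ up to sign. It is a rotation of order six of the hexagon $H=\{q:|q|\le4\}$.

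Define $\beta$ on the lattice points of $H$ by $\beta(Qp)=\beta(p)$ and the following values.

| $p$ | (0,0) | (1,0) | (2,0) | (2,1) | (3,0) | (3,1) | (3,2) | (4,0) | (4,1) | (4,2) | (4,3) |
|---|---|---|---|---|---|---|---|---|---|---|---|
| $\beta(p)$ | 0 | 1 | 6 | 4 | 13 | 9 | 10 | 24 | 19 | 15 | 18 |

The *tiles* are the four triangles and six rhombi in Table 1, together with their images under the powers of $Q$. Each tile $F$ carries a state $\xi_F$, with $\xi_{QF}=R\xi_F$.

**Table 1:** Representative tiles

| Tile | Vertices | $\xi_F$ |
|---|---|---|
| $F_1$ | (0,0), (1,0), (1,1) | (1,0) |
| $F_2$ | (1,0), (2,1), (1,1) | (3,0) |
| $F_3$ | (1,1), (2,1), (2,2) | (3,2) |
| $F_4$ | (2,1), (3,2), (2,2) | (4,2) |
| $F_5$ | (1,0), (2,0), (3,1), (2,1) | (5,−2) |
| $F_6$ | (2,1), (3,1), (4,2), (3,2) | (5,1) |
| $F_7$ | (2,0), (2,−1), (3,0), (3,1) | (7,−4) |
| $F_8$ | (3,1), (3,0), (4,1), (4,2) | (10,−4) |
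| $F_9$ | (3,2), (4,2), (4,3), (3,3) | (5,3) |
| $F_{10}$ | (3,0), (3,−1), (4,0), (4,1) | (11,−5) |

**Lemma 2.** *The 60 tiles subdivide $H$. The function $\beta$ extends to a convex function on $H$ whose maximal affine pieces are the tiles, with gradient $\xi_F$ on $F$. If $F$ and $F'$ share a side, then $\xi_F-\xi_{F'}$ is a nonzero integer multiple of the vector in $\{e_1,e_2,e_1-e_2\}$ orthogonal to that side.*

*Proof.* See the Appendix. □

Our test function is
$$h(x)=\min_{q\in H}\{\beta(q)-q\cdot x\}. \tag{3}$$

Let $X$ be the set of states of the 54 tiles outside the orbit of $F_{10}$, and write $F(\xi)$ for the tile of $\xi\in X$. Then $X\subset[-10,10]^2$. Let $P$ consist of the 37 lattice points with $|p|\le3$ and the six points in the orbit of $(4,2)$.

A pair $(p,\xi)\in P\times X$ is an *incidence* if $p$ is a vertex of $F(\xi)$. Let $X_p$ be the set of states incident with $p$. These sets are given by Table 2 and the rule $X_{Qp}=RX_p$. There are 180 incidences.

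**Table 2:** The sets $X_p$

| $p$ | $X_p$ |
|---|---|
| (0,0) | ±(1,0), ±(0,1), ±(1,−1) |
| (1,0) | (1,0), (3,0), (5,−2), (5,−3), (3,−3), (1,−1) |
| (2,0) | (5,−2), (5,−3), (6,−4), (7,−4) |
| (2,1) | (3,0), (5,−2), (5,1), (4,2), (3,2) |
| (3,0) | (7,−4), (8,−5), (10,−4) |
| (3,1) | (5,−2), (7,−4), (10,−4), (5,1) |
| (3,2) | (4,2), (5,1), (5,3), (4,3) |
| (4,2) | (5,1), (10,−4), (5,3) |

For a finite set $Z$ with barycenter $b$, define the *Jensen gap*
$$J(W;Z)=\sum_{x\in Z}\big(W(b)-W(x)\big).$$
It is nonnegative for concave $W$. Up to the number of outcomes, it is the expected loss from replacing the booking level $b$ by a uniform lottery on $Z$.

**Lemma 3.** *For each integer $N\ge1$, the function $Nh(x/N)$ is the extension of a multimodular function. On each triangle of the interpolation, its gradient is a lattice point of $H$. Moreover, $J(h;X_p)=0$ for all $p\in P$, whereas $2h(0)-h(3e_1)-h(-3e_1)=4$.*

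*Proof.* The function $h$ is concave. By Lemma 2, the minimizers in (3) form a vertex, a side, or a tile. Thus $h$ is locally affine outside the lines $(p-p')\cdot x=\beta(p)-\beta(p')$, where $[p,p']$ is a side. On each such line, $x_1$, $x_2$, or $x_1+x_2$ is a fixed integer, and this remains true after dilation by $N$. Elsewhere the gradient is the negative of the minimizing vertex. This proves the first two claims.

Next, $h(x)\le\beta(p)-p\cdot x$ everywhere, with equality on $X_p$. Hence $J(h;X_p)\le0$, and concavity gives equality. Finally, $h(0)=0$ and $h(\pm3e_1)=1-3=-2$. □

### 3.2. Decisions on the tiles

A product divides the price space into regions of rejection, assignment to leg 1, and assignment to leg 2. The next lemma says that different actions cannot be used on different tiles without a loss.

**Lemma 4.** *Let $r$ be a product and let $a:X\to A_r$ be nonconstant. Then $\ell_r(a(\xi),p)\ge1/3$ for some incidence $(p,\xi)$.*

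*Proof.* We first show that the following system has no solution $v\in\mathbb R^3$:
$$v_j-v_{a(\xi)}\le p\cdot(e_j-e_{a(\xi)})\qquad\text{for all incidences }(p,\xi)\text{ and all }j\in\{0,1,2\}. \tag{4}$$
Suppose that it has one, normalized by $v_0=0$. Let $C_i$ be the closed sector of prices $q$ at which $i$ maximizes $v_i-q\cdot e_i$. The boundaries of the three sectors form a set $Y$ consisting of three rays. They start at the apex $(v_1,v_2)$ and have directions $(1,0)$, $(0,1)$, and $(-1,-1)$.

By (4), those vertices of $F(\xi)$ that belong to $P$ lie in $C_{a(\xi)}$. Up to rotation, the only other vertices are $(4,1)$ in $F_8$ and $(4,3)$ in $F_9$. On these two tiles as well, each of the forms $q_1,q_2,q_1-q_2$ attains its minimum and maximum at vertices in $P$. The sectors are defined by bounds on these forms, so $F(\xi)\subset C_{a(\xi)}$ for all $\xi\in X$. Thus $Y$ avoids the interior of each of these 54 tiles.

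Let $D$ be the interior of their union. The tiles are connected through common sides, and $a$ is nonconstant. Hence $Y$ contains a common side of two tiles, and so it meets $D$.

The rotation $Q^2$ preserves the tiling and permutes the three ray directions cyclically. We may therefore take any chosen ray to have direction $(1,0)$. If it meets $D$, its height $q_2$ is an integer, since otherwise it would enter a tile. The horizontal sections of $D$ at integer heights are the following intervals. Each contains the interior of a diagonal of a rhombus.

| Height | Section of $D$ | Diagonal | Rhombus |
|---|---|---|---|
| 3 | $0<q_1<3$ | $1<q_1<2$ | $QF_6$ |
| 2 | $-2<q_1<4$ | $1<q_1<2$ | $QF_5$ |
| 1 | $-3<q_1<4$ | $3<q_1<4$ | $F_8$ |
| 0 | $-3<q_1<3$ | $2<q_1<3$ | $F_7$ |
| −1 | $-4<q_1<3$ | $2<q_1<3$ | $Q^{-1}F_9$ |
| −2 | $-4<q_1<2$ | $-2<q_1<-1$ | $Q^4F_5$ |
| −3 | $-3<q_1<0$ | $-2<q_1<-1$ | $Q^4F_6$ |

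If the apex is outside $D$, a ray that meets $D$ contains an entire section. It then enters a rhombus, a contradiction.

If the apex is in $D$, all three rays meet $D$. Their heights after rotation are $v_2$, $v_1-v_2$, and $-v_1$. These are integers in $[-3,3]$ with sum zero, so one of them lies in $\{-1,0,1\}$. At these three heights, the listed diagonal is the rightmost unit segment of the section. The ray starts at a lattice point of the section and therefore contains this diagonal, again a contradiction.

Thus (4) is an infeasible system of difference constraints with integer data on three nodes. It has a cycle of at most three constraints whose right-hand sides sum to at most $-1$. Every node of the cycle is a value of $a$ and so belongs to $A_r$. Substitute $v=r$ in these constraints. Their left-hand sides sum to zero, so one of them is violated by at least $1/3$. That violation is at most the corresponding loss $\ell_r(a(\xi),p)$. □

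## 4. A further structural property

The main result of this section is that the gaps $J(V;X_p)$ of a value function cannot all be small unless its second difference at the center is small too. Booking decisions move the test states, so the induction requires a statement that also covers perturbed copies of $X$.

Let $W:\mathbb R^2\to\mathbb R$ be concave. For states $y:X\to\mathbb R^2$ and prices $\varphi:P\to\mathbb R^2$, define
$$\gamma(p,\xi)=W^*(\varphi(p))-W(y(\xi))-\varphi(p)\cdot y(\xi),\qquad G(W;y,\varphi)=\sum_{(p,\xi)}\gamma(p,\xi),$$
where the sum runs over all incidences. Each term lies in $[0,\infty]$ and vanishes exactly when $\varphi(p)$ is a bid price at $y(\xi)$. Further, let
$$\lambda(\varphi)=\big(\varphi(e_1)-\varphi(0)\big)\cdot e_1,\qquad \rho(y)=\max_{\xi,\xi'\in X}\big\|y(\xi)-y(\xi')-(\xi-\xi')\big\|.$$
The linear form $\lambda$ measures the spread of the prices, and $\rho$ measures the distortion of the states. Fix $\delta=1/1500$.

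**Definition 3.** The class $\mathcal K$ consists of the concave functions $W:\mathbb R^2\to\mathbb R$ such that
$$G(W;y,\varphi)\ \ge\ \tfrac16\,\lambda(\varphi)\,\big(\delta-\rho(y)\big)^+\qquad\text{for all }y\text{ and }\varphi. \tag{5}$$

### 4.1. Rigidity of the bid prices

We first show that any violation of (5) uses prices close to a scaled and shifted copy of $P$.

**Lemma 5.** *Let $W$ be concave and let $G=G(W;y,\varphi)$ be finite. Write $\lambda=\lambda(\varphi)$ and*
$$\zeta(p)=\varphi(p)-\varphi(0)-\lambda p,\qquad M=\max_{p\in P}|\zeta(p)|,\qquad \varepsilon=G+2(|\lambda|+2M)\rho(y).$$
*Then $M\le88\varepsilon$. If $(y,\varphi)$ violates (5), then $\lambda>0$, $\rho(y)<\delta$, and $M\le\lambda/6$.*

*Proof.* Call $p,p'\in P$ *linked* if $[p,p']$ is a common side of two tiles $F(\xi),F(\xi')$ with $\xi,\xi'\in X$. In that case
$$\big|(\varphi(p)-\varphi(p'))\cdot(y(\xi)-y(\xi'))\big|=\big|\gamma(p,\xi)-\gamma(p',\xi)-\gamma(p,\xi')+\gamma(p',\xi')\big|\le G.$$
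By Lemma 2, $\xi-\xi'$ is a nonzero integer multiple of the vector $n\in\{e_1,e_2,e_1-e_2\}$ orthogonal to $p-p'$. Since $|\varphi(p)-\varphi(p')|\le|\lambda|+2M$, we obtain
$$|(\zeta(p)-\zeta(p'))\cdot n|=|(\varphi(p)-\varphi(p'))\cdot n|\le\varepsilon. \tag{6}$$

Suppose that $p$ has nonparallel links to $p'$ and $p''$. Then (6) bounds two of the three forms in $|\zeta(p)|$, and the third is their sum or difference. Hence
$$|\zeta(p)|\le|\zeta(p')|+|\zeta(p'')|+2\varepsilon. \tag{7}$$

By definition, $\zeta(0)=0$ and $\zeta(e_1)\cdot e_1=0$. The link between $0$ and $e_1$ gives $|\zeta(e_1)|\le\varepsilon$. Each point in the orbit of $e_1$ is linked to $0$ and to its two neighbors in that orbit. Going around in both directions, (7) gives the bound $7\varepsilon$ on this orbit. Now apply (7) to the following rows in order, and to their rotations.

| $p$ | Links, with the tiles sharing them | Bound on the orbit |
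|---|---|---|
| (2,1) | (1,0): $F_2,F_5$; (1,1): $F_2,F_3$ | $16\varepsilon$ |
| (2,2) | (1,1): $F_3,QF_5$; (2,1): $F_3,F_4$ | $25\varepsilon$ |
| (3,2) | (2,1): $F_4,F_6$; (2,2): $F_4,QF_7$ | $43\varepsilon$ |
| (3,1) | (2,1): $F_5,F_6$; (2,0): $F_5,F_7$ | $43\varepsilon$ |
| (4,2) | (3,1): $F_6,F_8$; (3,2): $F_6,F_9$ | $88\varepsilon$ |
| (3,0) | (3,1): $F_7,F_8$; (2,−1): $F_7,Q^{-1}F_9$ | $88\varepsilon$ |

These orbits exhaust $P$, so $M\le88\varepsilon$.

If (5) is violated, then $G\ge0$ forces $\lambda>0$, $\rho(y)<\delta$, and $G<\lambda\delta/6$. Thus $M\le88\delta(13\lambda/6+4M)$. This rearranges to $1148M\le1144\lambda/6$. □

### 4.2. Propagation

The two steps of the Bellman recursion affect different arguments of $G$. Averaging splits the prices and keeps the states fixed. A booking decision moves the states and keeps the prices fixed.

**Lemma 6.** *The class $\mathcal K$ contains every concave function of a single coordinate. It is closed under sums and positive multiples.*

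*Proof.* Suppose that $W$ depends on one coordinate and violates (5) at $(y,\varphi)$. Since $G$ is finite, the other coordinate of every $\varphi(p)$ is zero. If $W$ depends on $x_2$ only, then $\lambda=0$. If it depends on $x_1$ only, then $\zeta(e_2)\cdot e_2=-\lambda$, so $M\ge\lambda$. Both cases contradict Lemma 5.

For $\alpha>0$ we have $G(\alpha W;y,\alpha\varphi)=\alpha G(W;y,\varphi)$, which settles multiples.

For finite concave functions, the conjugate of a sum is
$$(W_1+W_2)^*(q)=\min\{W_1^*(q')+W_2^*(q''):q'+q''=q\},$$
and the minimum is attained (Rockafellar, 1970, Theorem 16.4). We can therefore write $\varphi=\varphi'+\varphi''$ with
$$G(W_1+W_2;y,\varphi)=G(W_1;y,\varphi')+G(W_2;y,\varphi'').$$
The right-hand side of (5) is linear in $\varphi$, so the two inequalities add. □

**Lemma 7.** *If $W\in\mathcal K$, then $S_{r,\sigma}W\in\mathcal K$ for every product $r$ and every $\sigma>0$.*

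*Proof.* Suppose that $U=S_{r,\sigma}W$ violates (5) at $(y,\varphi)$. By Lemma 5, $\lambda>0$, $\rho(y)<\delta$, and $M\le\lambda/6$.

Let $a:X\to A_r$ be nonconstant. Apply Lemma 4 to the product with fares $(r_i-\varphi(0)\cdot e_i)/\lambda$. This gives an incidence with
$$\ell_r\big(a(\xi),\varphi(0)+\lambda p\big)\ge\lambda/3.$$
Each function $\ell_r(i,\cdot)$ is nonnegative and 1-Lipschitz for the price norm. Since $M\le\lambda/6$, it follows that
$$\sum_{(p,\xi)}\ell_r\big(a(\xi),\varphi(p)\big)\ge\lambda/6\qquad\text{for every nonconstant }a. \tag{8}$$

For each $\xi$, let $\theta(\xi)$ attain the maximum defining $U(y(\xi))$. Draw the actions $a(\xi)$ independently from the distributions $\theta(\xi)$, and let $\omega$ be the probability that $a$ is nonconstant. The states after the decision are
$$y'(\xi)=y(\xi)+\sigma\,\mathbb E\,e_{a(\xi)}.$$
Since $\|e_i-e_j\|\le1$, we have $\rho(y')\le\rho(y)+\sigma\omega$. Using (2), then (5) for $W$ together with (8), we obtain
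$$\begin{aligned}
G(U;y,\varphi)&=G(W;y',\varphi)+\sigma\,\mathbb E\sum_{(p,\xi)}\ell_r\big(a(\xi),\varphi(p)\big)\\
&\ge\frac\lambda6\big(\delta-\rho(y')\big)+\frac\lambda6\,\sigma\omega\\
&\ge\frac\lambda6\big(\delta-\rho(y)\big).
\end{aligned}$$
This contradicts the assumed violation. □

In words, any distortion that a decision causes is paid for by an increase of the gap. The estimate therefore does not deteriorate with the number of periods or the batch sizes. We can now state the new inequality.

**Theorem 1.** *Let $V\in\mathcal V$; in particular, $V$ may be any static or dynamic value function of (1). For all $z\in\mathbb R^2$ and $s>0$,*
$$2V(z)-V(z+3se_1)-V(z-3se_1)\ \le\ 10^5\sum_{p\in P}J(V;\,z+sX_p). \tag{9}$$
*For the multimodular function $h$, at $z=0$ and $s=1$, the left-hand side is 4 and the right-hand side is 0.*

*Proof.* The last statement is part of Lemma 3. Inequality (9) involves finitely many lattice values and is preserved by pointwise limits. So we may assume that $V\in\mathcal V_0$.

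Write $V^{z,s}(x)=V(z+sx)$. By Lemma 1,
$$(T_rV)^{z,s}=S_{sr,\,1/s}\,V^{z,s}.$$
Lemmata 6 and 7, with induction on the construction of $V$, show that $W=V^{z,s}$ belongs to $\mathcal K$.

Take $y(\xi)=\xi$, and let $\varphi(p)$ be a bid price of $W$ at the barycenter of $X_p$. Then $\rho(y)=0$ and $G=\sum_pJ(W;X_p)$. Inequality (5) gives $\lambda\le9000\,G$, and Lemma 5 gives $M\le88\,G$.

For every incidence,
$$W(0)\le W^*(\varphi(p))=W(\xi)+\varphi(p)\cdot\xi+\gamma(p,\xi).$$
Adding this inequality for the incidences $(e_1,3e_1)$ and $(-e_1,-3e_1)$ yields
$$2W(0)-W(3e_1)-W(-3e_1)\le G+3\big(\varphi(e_1)-\varphi(-e_1)\big)\cdot e_1\le G+6\lambda+6M\le10^5\,G.$$
This is (9). □

If $z$ is a lattice point and $s$ is a multiple of 60, then (9) involves integer booking levels only. The constant has not been optimized. By Lemma 3, multimodularity alone does not give (9) with any finite constant.

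## 5. Consequences for value functions and booking controls

We now place the test function in a capacity box. For an integer $C\ge20$, let
$$B_C=\{0,\dots,C\}^2,\qquad N=\lfloor C/20\rfloor,\qquad z=(10N,10N).$$
Define
$$f_C(x)=N\,h\big((x-z)/N\big)-5(x_1+x_2)+k_C,$$
where $k_C$ is chosen so that $f_C(C,C)=0$. By Lemma 3, $f_C$ is multimodular. Its marginal seat values $\Delta_if_C(x)=f_C(x)-f_C(x+e_i)$ lie in $\{1,\dots,9\}$.

**Theorem 2.** *For every $C\ge20$ and every $V\in\mathcal V$,*
$$\max_{x\in B_C}|V(x)-f_C(x)|>10^{-9}\,C.$$

*Proof.* Let $L(V)$ be the right-hand side of (9) minus its left-hand side, at the above $z$ and $s=N$. Then $L(V)\ge0$. Since $L$ vanishes on affine functions, Lemma 3 gives $L(f_C)=-4N$.

All points at which $L$ evaluates its argument lie in $[0,C]^2$. The absolute values of its coefficients sum to at most $2\cdot180\cdot10^5+4$. Interpolation does not increase the uniform distance, and $N\ge C/40$. The distance is therefore at least
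$$\frac{4N}{3.6\cdot10^7+4}>10^{-9}C.\qquad\square$$

The order $C$ is best possible, since $0\le f_C\le18C$ on $B_C$. Theorem 2 also excludes certain booking controls for a given set of fares.

**Corollary 1.** *Let both capacities equal $C\ge20$. On each leg, offer specific products with the 18 fares $k\pm10^{-10}$, $k=1,\dots,9$. Consider the control that accepts a request for leg $i$ exactly when $x_i<C$ and its fare exceeds $\Delta_if_C(x)$. This control is given by monotone switching curves nested by fare. Yet it is not optimal for all these products throughout $B_C$ in any period of any instance of (1), whatever other products are offered.*

*Proof.* The shape of the control follows from the multimodularity of $f_C$. If it attained the maximum in $T_rV_{t-1}$ for all these products, then $|\Delta_iV_{t-1}-\Delta_if_C|\le10^{-10}$ on every horizontal and vertical edge of $B_C$. After adding a constant, $V_{t-1}$ would be within $2\cdot10^{-10}C$ of $f_C$ on $B_C$. This contradicts Theorem 2. □

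Unlike Definition 1, the family (9) compares states that are arbitrarily far apart. Our last result shows that this cannot be avoided.

**Theorem 3.** *There is an absolute constant $\eta>0$ with the following property. Let $C\ge20$, and let $B\subset B_C$ have diameter at most $\eta C$. Then there are a value function $V$ of (1) with deterministic demand, a vector $w\in\mathbb Z^2$, and a constant $\alpha$ such that*
$$f_C(x)=V(x+w)+\alpha\qquad\text{for all }x\in B.$$
*All states in $B+w$ lie within the capacities of that instance. The instance can be chosen static or dynamic.*

*Proof.* For each of the 60 tiles $F$, consider the set of states at which all minimizers in (3) lie in $F$. These sets are open and cover the plane. Let $\eta>0$ be so small that every subset of $[-10,30]^2$ of diameter at most $40\eta$ lies in one of them. Since $C\le40N$, this applies to $(B-z)/N$. For the corresponding tile $F$, and with $F'=F+(5,5)\subset[1,9]^2$, we obtain
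$$f_C(x)=\text{const}+\min_{q\in F'}\{-q\cdot(x-z-N\xi_F)\}\qquad(x\in B). \tag{10}$$

Take the following products:

- on each leg, specific products with fares $1,\dots,10$;
- flexible products with fares $(20+2k,\,20+k)$ for $k=-4,\dots,4$.

In the square $(0,11)^2$, each associated function $g_r$ has exactly one line of nondifferentiability. These lines are $q_i=1,\dots,10$ and $q_1-q_2=-4,\dots,4$. They include the lines through all sides of $F'$. None of them crosses the interior of a triangular $F'$. If $F'$ is a rhombus, exactly one does, and we omit that product.

Let $\Gamma$ be the sum of the remaining functions $g_r$. On $F'$ we have $\Gamma(q)=\Gamma_0-b\cdot q$, where $b_i$ counts the products assigned to leg $i$ at prices in the interior of $F'$. Thus $1\le b_i\le19$. The convex polyhedral function $\Gamma(q)-\Gamma_0+b\cdot q$ is nonnegative and vanishes exactly on $F'$. Hence it is at least $\kappa\operatorname{dist}(q,F')$ for some $\kappa\in(0,1]$, where the distance is Euclidean.

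Let exactly $d$ requests arrive for each product, either in batches or one at a time. Take $c=(20d,20d)$ and $\bar r=30$. The conjugate $V_0^*$ equals $q\cdot c$ on $[0,30]^2$ and is infinite elsewhere. By Lemma 1 and (2), the resulting value function has conjugate $V_0^*+d\Gamma$. For $\|u\|_2\le\kappa d$, this gives
$$\begin{aligned}
V(c-db+u)&=\min_{q\in[0,30]^2}\big\{d\,(\Gamma(q)+b\cdot q)-q\cdot u\big\}\\
&=d\,\Gamma_0+\min_{q\in F'}\{-q\cdot u\}.
\end{aligned}$$
These states lie in $[0,20d]^2$. Choose $d$ so large that $\|x-z-N\xi_F\|_2\le\kappa d$ for all $x\in B$. Comparison with (10) proves the claim with $w=c-db-z-N\xi_F$. □

Consider now any list of conditions, linear or not, on the value differences within windows of a fixed size. Suppose that they depend neither on the instance nor on the position of the window, and that all value functions satisfy them. By Theorem 3, $f_C$ satisfies them on $B_C$ for large $C$. By Theorem 2, it is nevertheless at distance $\Omega(C)$ from all value functions.

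## 6. Conclusions

We have examined whether multimodularity describes the value functions of the two-flight omnibus model completely. Its subconcavity requirement cannot be dropped from the induction, but the class it defines is too large. A further property propagates through batch requests, single requests, and expectations. It yields a linear inequality that holds for all demand distributions and horizons and on all scales. This property cannot be recovered from translation-invariant conditions of bounded range, in contrast to the single-leg case, where monotonicity and concavity are a complete description.

Our constants are far too crude for numerical use, and we do not claim that (9) and multimodularity together characterize $\mathcal V$. It remains open how large the true approximation gap is, at which capacity it first appears, and whether finitely many inequalities imposed on all scales describe $\mathcal V$.

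## References

Baldwin, E. and Klemperer, P. (2019). Understanding preferences: "Demand types", and the existence of equilibrium with indivisibilities. *Econometrica*, **87**(3), 867–932.

Baldwin, E., Klemperer, P., and Lock, E. (2024). Implementing Walrasian equilibrium: The languages of product-mix auctions. Economics Discussion Paper 2024-W06, Nuffield College, Oxford.

Balkanski, E. and Paes Leme, R. (2018). On the construction of substitutes. arXiv:1805.03726.

Bercovici, H., Collins, B., Dykema, K., Li, W. S., and Timotin, D. (2010). Intersections of Schubert varieties and eigenvalue inequalities in an arbitrary finite factor. *Journal of Functional Analysis*, **258**(5), 1579–1627.

Chen, S., Gallego, G., Li, M. Z. F., and Lin, B. (2010). Optimal seat allocation for two-flight problems with a flexible demand segment. *European Journal of Operational Research*, **201**(3), 897–908.

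Gallego, G. and Phillips, R. (2004). Revenue management of flexible products. *Manufacturing & Service Operations Management*, **6**(4), 321–337.

Hajek, B. (1985). Extremal splittings of point processes. *Mathematics of Operations Research*, **10**(4), 543–556.

Husić, E., Loho, G., Smith, B., and Végh, L. A. (2021). On complete classes of valuated matroids. arXiv:2107.06961.

Knutson, A. and Tao, T. (1999). The honeycomb model of $GL_n(\mathbb C)$ tensor products I: Proof of the saturation conjecture. *Journal of the American Mathematical Society*, **12**(4), 1055–1090.

Koole, G. (2006). Monotonicity in Markov reward and decision chains: Theory and applications. *Foundations and Trends in Stochastic Systems*, **1**(1), 1–76.

Lautenbacher, C. J. and Stidham, S. (1999). The underlying Markov decision process in the single-leg airline yield-management problem. *Transportation Science*, **33**(2), 136–146.

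Morton, A. (2006). Structural properties of network revenue management models: An economic perspective. *Naval Research Logistics*, **53**(8), 748–760.

Murota, K. (2003). *Discrete Convex Analysis*. SIAM.

Ostrovsky, M. and Paes Leme, R. (2015). Gross substitutes and endowed assignment valuations. *Theoretical Economics*, **10**(3), 853–865.

Rockafellar, R. T. (1970). *Convex Analysis*. Princeton University Press.

Sayah, D. and Irnich, S. (2013). Solving static and dynamic seat allocation models with two substitutable resources. Discussion Paper 1311, Johannes Gutenberg University Mainz.

Sayah, D. and Irnich, S. (2019). Optimal booking control in revenue management with two substitutable resources. *Mathematical Methods of Operations Research*, **89**, 189–222.

Zhuang, W. and Li, M. Z. F. (2010). A new method of proving structural properties for certain class of stochastic dynamic control problems. *Operations Research Letters*, **38**(5), 462–467.

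## Appendix

### A. Proof of Lemma 2

Substitution shows that $\beta(p)-p\cdot\xi_F$ is constant on the vertices of each tile $F$. For $F_1,\dots,F_{10}$, the constants are
$$0,\ -2,\ -4,\ -6,\ -4,\ -7,\ -8,\ -17,\ -11,\ -20.$$
The identity $Qp\cdot R\xi=p\cdot\xi$ gives the same conclusion for the rotated tiles.

The ten representative tiles lie in $H$ and have 36 sides. Four of these lie on the boundary of $H$: one side each of $F_8$ and $F_9$, and two sides of $F_{10}$. Up to rotation, the other 32 are paired as follows.

| $F$ | $F'$ | Common side | $\xi_{F'}-\xi_F$ |
|---|---|---|---|
| $F_1$ | $F_2$ | (1,0), (1,1) | (2,0) |
| $F_1$ | $QF_1$ | (0,0), (1,1) | (−1,1) |
| $F_2$ | $F_3$ | (1,1), (2,1) | (0,2) |
| $F_2$ | $F_5$ | (1,0), (2,1) | (2,−2) |
| $F_3$ | $F_4$ | (2,1), (2,2) | (1,0) |
| $F_3$ | $QF_5$ | (1,1), (2,2) | (−1,1) |
| $F_4$ | $F_6$ | (2,1), (3,2) | (1,−1) |
| $F_4$ | $QF_7$ | (2,2), (3,2) | (0,1) |
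| $F_5$ | $F_6$ | (2,1), (3,1) | (0,3) |
| $F_5$ | $F_7$ | (2,0), (3,1) | (2,−2) |
| $F_6$ | $F_8$ | (3,1), (4,2) | (5,−5) |
| $F_6$ | $F_9$ | (3,2), (4,2) | (0,2) |
| $F_7$ | $F_8$ | (3,0), (3,1) | (3,0) |
| $QF_7$ | $F_9$ | (3,2), (3,3) | (1,0) |
| $F_8$ | $F_{10}$ | (3,0), (4,1) | (1,−1) |
| $F_9$ | $QF_{10}$ | (3,3), (4,3) | (0,3) |

In each row the two tiles lie on opposite sides of their common side. Hence the number of tiles covering a generic point is constant on $H$. Their total area is $6(4\cdot\tfrac12+6)=48$, which is the area of $H$. So the tiles subdivide $H$, and $\beta$ extends continuously with gradient $\xi_F$ on $F$.

In each row, $\xi_{F'}-\xi_F$ is a nonzero integer normal of the common side, pointing from $F$ into $F'$. The slope of the extension therefore increases strictly whenever a line crosses a common side. Thus the extension is convex along generic lines and, by continuity, on all of $H$. Its maximal affine pieces are exactly the tiles. □
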